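# Principal-Agent Reward Shaping in MDPs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal spends a limited budget on bonus rewards to steer a self-interested agent through a Markov decision process (MDP). Ben-Porat, Mansour, Moshkovitz and Taitler gave approximation schemes for this problem on stochastic trees and on deterministic processes. We give a fully polynomial bi-criteria scheme for all MDPs whose state-action graph has bounded treewidth, including discounted MDPs with cycles. We show that neither criterion can be made exact and that the exponent of the runtime is optimal up to a constant factor. Among minor-closed classes of layouts with a bounded number of actions, bounded treewidth is exactly the condition for such a scheme. On stochastic trees, we obtain the original guarantee in time nearly linear in the instance size times the depth, and we give a scheme that never exceeds the budget.

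## 1 Introduction

A platform often depends on decisions that its users make for their own reasons. A delivery service, for instance, may want its couriers to visit certain neighborhoods, but it can only offer bonuses and let them choose their routes. Ben-Porat et al. [3] study this situation as a game between Principal (she) and Agent (he). Principal distributes a budget $B$ over the state-action pairs of an MDP, and Agent then picks the policy that is best for him.

The main theorem of [3] concerns $k$-ary stochastic trees. It attains Principal's optimal utility $V^P_\star$ with budget $(1+\alpha)B$ in time $O(|A||S|k(|S|/\alpha)^3)$. The proof uses the fact that, in a tree, an efficient bonus leaves Agent's value unchanged at every state. Each action therefore has a fixed price.

This fact fails once random trajectories can meet again. One bonus at a shared state can then change many earlier decisions, some to Principal's benefit and some to her harm. Ben-Porat et al. ask for more general classes of instances and for better algorithms on their own classes. We address both questions.

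**Our Contribution.** The first result replaces trees by bounded treewidth. With a bounded number of actions, this covers trees with a random initial state, series-parallel networks, layered MDPs of bounded width, and discounted birth-death processes.

**Theorem 1** (Informal statement of Theorem 3). *Consider an instance of size $N$ and effective horizon $H$ whose state-action graph has treewidth $w$. Utility $(1-\varepsilon)V^P_\star$ can be obtained with budget $(1+\alpha)B$ in time $(NH/(\alpha\varepsilon))^{O(w)}$.*

This guarantee gives up some utility, which the guarantee of [3] for trees does not. We prove that the loss is unavoidable. Unless P = NP, neither $\varepsilon$ nor $\alpha$ can be set to zero, even for layouts of treewidth two (Theorem 5). We also show that the structural assumption and the exponent are tight (Theorem 6).

The second result strengthens the main theorem of [3] in its own setting.

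**Theorem 2** (Informal statement of Theorem 4). *On $k$-ary stochastic trees of depth $H$, utility $V^P_\star$ can be obtained with budget $(1+\alpha)B$ in time $\tilde O(|A||S|kH/\alpha^2)$. Utility $(1-\varepsilon)V^P_\star$ can be obtained with budget $B$ in fully polynomial time. Both guarantees extend to every acyclic MDP in which some optimal policy traces out a tree.*

Up to logarithms, the first bound saves a factor of $|S|^3/(H\alpha)\ge |S|^2/\alpha$.

### 1.1 Related Work

Budgeted policy teaching goes back to Zhang and Parkes [18], who use mixed integer programming. Zhang et al. [19] implement a prescribed policy by linear programming, and Wu et al. [17] give integer programs for robust bonuses. As in such programs, we treat Agent's values as variables. To our knowledge, the approximation guarantees of [3] are the best previously published for this problem.

Khonji [10] and McMahan [13] approximate deterministic policies in constrained MDPs by rounding promised values, one successor at a time. We use this device for Principal's utility. Their problems have no responding agent. Treewidth has been used for influence diagrams [12], Stackelberg pricing [5] and guiding present-biased agents [4]. Lampis [11] studies rounding in dynamic programs over tree decompositions.

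Our second algorithm combines knapsack-style rounding [9] with the unequal treatment of large and small subtrees used for tree sparsity [2, 14]. Its deterministic special case is a constrained path problem, for which approximation schemes are classical [8].

## 2 Model

An instance is a tuple $(S,A,P,R^A,R^P,H,B)$ with an initial state $s_0$. The rewards $R^A$ of Agent and $R^P$ of Principal lie in $[0,1]$. All data are rational. Let $N$ be the bit length of the instance and let $n=|S|$. Let $\mu$ be the least positive value of $P$ or $R^P$, or $1$ if there is none. We write $P_{sa}f=\sum_{s'}P(s,a,s')f(s')$.

The transition probabilities of an action may sum to less than one, and the missing mass ends the process. The integer $H$ bounds the expected number of steps from every state under every policy. This covers two standard settings:

- **Finite horizon.** The MDP is acyclic, and every path has at most $H\le n$ states. As in [3], an MDP with cycles and a fixed horizon is first unrolled over time.
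- **Discount factor $\gamma$.** Multiply $P$ by $\gamma$ and take $H=\lceil 1/(1-\gamma)\rceil$. No unrolling is needed.

The *layout* is the undirected graph on $S$ that joins each state to its successors. The *state-action graph* $\Gamma$ joins each pair $(s,a)$ to $s$ and to every $s'$ with $P(s,a,s')>0$. We denote its treewidth by $w$. If the layout has treewidth $t$ and each state has at most $k$ successors, then
$$w\le (t+1)(\min\{|A|,k\}+1).\tag{1}$$
For the bound with $|A|$, add to each bag all pairs of its states. For the bound with $k$, add to each bag all successors of its states, and attach a leaf bag for each pair.

### 2.1 Principal's Optimization Problem

Principal picks a bonus $b\ge0$ on state-action pairs with $\|b\|=\sum_{s,a}b(s,a)\le B$. Agent picks a deterministic policy that maximizes his expected total of $R^A+b$, breaking ties in her favor. Her resulting expected total of $R^P$ is $U(b)$, and $V^P_\star=\max_{\|b\|\le B}U(b)$. A policy is *$B$-implementable* if it is optimal for Agent under some $b$ with $\|b\|\le B$.

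We use three standard facts about MDPs that end under every policy [15]. Bellman equations have unique solutions. A policy is optimal from $s_0$ exactly when it plays a maximizing action at every state it reaches. Finally, if $f(s)\le r(s)+P_{s\pi(s)}f$ for all $s$, then $f$ is at most the value of $\pi$ under the reward $r$.

Let $V^A$ be Agent's optimal value without a bonus. The *gap* of an action is
$$c(s,a)=V^A(s)-R^A(s,a)-P_{sa}V^A\ge0.$$
The *rent* $\Delta(s)$ is the amount by which $b$ raises Agent's optimal value at $s$. Then $0\le\Delta\le H\|b\|$, and $\Delta$ is the unique solution of
$$\Delta(s)=\max_{a}\{b(s,a)-c(s,a)+P_{sa}\Delta\}.\tag{2}$$
We call the expression in braces the *score* of $a$, and call $a$ *tight* if it attains the maximum. Thus $U(b)$ is Principal's best utility among policies that play only tight actions. It is computable in polynomial time.

### 2.2 Warmup Example

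A *hub* $h$ is a state with one action, which ends the process and gives Principal nothing. We write $b(h)$ for its bonus. A *test* for $h$ with *demand* $d$ is a state with two actions:

- *Refuse* has gap $0$, gives Principal nothing, and ends the process.
- *Accept* has gap $d$, gives Principal reward $1$, and moves to $h$.

Accepting at a test $e$ is tight only if
$$b(e,\text{accept})+b(h)\ge d.\tag{3}$$
If $e$ carries no bonus, this condition is also sufficient.

**Example 1.** Let $s_0$ move uniformly to one of $m$ tests, all with demand $1$ for the same hub, and let $B=1$. Placing the budget on the hub gives utility $1$. A bonus that creates no rent gives at most $1/m$. Rent is therefore essential already for layouts of treewidth two.

## 3 MDPs of Bounded Treewidth

Agent's response is discontinuous in the bonus, so rounding an optimal bonus can destroy its utility. We instead round the *rent*, and define the bonus so that (2) holds exactly. Before rounding, we add a small multiple of the maximal expected remaining time. This creates slack in all of Agent's constraints at once, even along cycles.

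Assume $B>0$, since otherwise $b=0$ is optimal. By decreasing $\alpha$ and $\varepsilon$, assume that their inverses are integers. Set
$$u=\frac{\alpha B}{n(n+1)H},\qquad \delta=\frac{\varepsilon}{3nH},\qquad\theta=(1+\delta)^{-2}.$$
Let $X$ be the set of multiples of $u$ in $[0,(H+1)B]$. Let $Y$ consist of $0$ and the numbers $H(1+\delta)^{-i}$ for $i=0,1,\dots$, down to the first one that is at most $(\theta\mu)^n$.

**Definition 1** (Certificate). A *certificate* consists of a policy $\pi$ and maps $x:S\to X$ and $y:S\to Y$ that satisfy two conditions. For every pair $(s,a)$,
$$u\sum_{s'}\left\lceil \frac{P(s,a,s')x(s')}{u}\right\rceil<x(s)+c(s,a).\tag{C1}$$
For every $s$ with $y(s)>0$,
$$R^P(s,\pi(s))+\frac{\delta y(s)}{n}\sum_{s'}\left\lfloor\frac{nP(s,\pi(s),s')y(s')}{\delta y(s)}\right\rfloor\ge y(s).\tag{C2}$$
The *bonus of the certificate* is $b(s,\pi(s))=x(s)+c(s,\pi(s))-P_{s\pi(s)}x$, and zero on all other pairs.

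**Lemma 1.** *The bonus of a certificate is nonnegative, makes $\pi(s)$ the only tight action at each $s$, and satisfies $U(b)\ge y(s_0)$.*

**Lemma 2.** *Some certificate has $\|b\|\le(1+\alpha)B$ and $y(s_0)\ge(1-\varepsilon)V^P_\star$.*

### 3.1 The BTAR Algorithm

The Bounded-Treewidth principal-Agent Reward shaping algorithm (BTAR) searches over certificates. The sums in (C1) and (C2) have integer terms, and $\|b\|$ splits into a sum over the edges of $\Gamma$. This makes the search a dynamic program, which Appendix A specifies.

> **Algorithm 1: BTAR**
> 1. Compute the gaps and a tree decomposition of $\Gamma$ of width $w$.
> 2. For every $y_0\in Y$, find a certificate with $y(s_0)=y_0$ that minimizes $\|b\|$, if one exists.
> 3. Among those with $\|b\|\le(1+\alpha)B$, return the bonus of the one with the largest $y_0$.

**Theorem 3.** *For every instance and all $\alpha,\varepsilon\in(0,1]$, BTAR runs in time $(NH/(\alpha\varepsilon))^{O(w)}$ and returns $b$ with*
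$$\|b\|\le(1+\alpha)B\qquad\text{and}\qquad U(b)\ge(1-\varepsilon)V^P_\star.$$
*If $B>0$, the guarantee holds however Agent breaks ties.*

## 4 Tree-Shaped Policies

In this section the instance is acyclic and its layout is arbitrary. A policy is *tree-shaped* if every state it reaches, other than $s_0$, is entered under the policy from exactly one reached state. Let $V^P_{\rm tree}$ be Principal's best utility among $B$-implementable tree-shaped policies, or $0$ if there are none. In stochastic trees and in deterministic processes, every policy is tree-shaped, so $V^P_{\rm tree}=V^P_\star$.

The next lemma adapts the indifference observation of [3] from tree layouts to tree-shaped policies.

**Lemma 3.** *If $\pi$ is tree-shaped and $B$-implementable, then the gaps $c(s,\pi(s))$ of the states it reaches sum to at most $B$.*

### 4.1 The TPAR Algorithm

The Tree-Policy principal-Agent Reward shaping algorithm (TPAR) keeps lists of (cost, value) entries. Again assume $B>0$. The algorithm has two modes.

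- **Mode (a).** Set $\beta=\alpha$, and let $\hat c$ be $c$ rounded up to a multiple of $\alpha B/(4n)$. The operation $\mathrm{Trim}_\kappa$ discards entries that cost more than $(1+\alpha)B$. It groups the rest by cost and keeps a most valuable entry of each group.
- **Mode (b).** Set $\beta=\varepsilon$ and $\hat c=c$. The operation $\mathrm{Trim}_\kappa$ discards entries that cost more than $B$. It groups the rest by value and keeps a cheapest entry of each group.

In both modes, the groups are $\{0\}$ and the intervals $[(1+\kappa)^i,(1+\kappa)^{i+1})$ for $i\in\mathbb Z$.

Let $\lambda=\lceil\log_2n\rceil+1$. We use a fine precision $\phi=\beta/(8H\lambda)$ and a coarse precision $\psi=\beta/(8\lambda)$. Writing $L+L'$ for the list of all pairwise sums, define
$$\mathrm{Merge}(L,L')=\mathrm{Trim}_\phi\big((L+\mathrm{Trim}_\psi L')\cup(\mathrm{Trim}_\psi L+L')\big).$$

> **Algorithm 2: TPAR**
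> 1. For each state $s$, in reverse topological order:
>    - For each action $a$, form the list $\{(\hat c(s,a),R^P(s,a))\}$. For each successor $s'$ under $a$, form the list $\{(z,P(s,a,s')v):(z,v)\in L(s')\}$. Merge these lists along a balanced binary tree to get $L(s,a)$.
>    - Set $L(s)=\mathrm{Trim}_\phi\bigcup_aL(s,a)$.
> 2. Follow back-pointers from a most valuable entry of $L(s_0)$. Let $F$ be the set of state-action pairs encountered.
> 3. Return the bonus that equals $c$ on $F$ and zero elsewhere.

**Theorem 4.** *Consider an acyclic instance with $M$ state-action pairs and nonzero transitions in total, and let $\alpha,\varepsilon\in(0,1]$.*

*(a) In mode (a), TPAR returns $b$ with $\|b\|\le(1+\alpha)B$ and $U(b)\ge V^P_{\rm tree}$. It uses $\tilde O(MH/\alpha^2)$ arithmetic operations.*

*(b) In mode (b), TPAR returns $b$ with $\|b\|\le B$ and $U(b)\ge(1-\varepsilon)V^P_{\rm tree}$. It uses $\tilde O(MH^3\log^2(2/\mu)/\varepsilon^2)$ arithmetic operations.*

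For $k$-ary trees we have $M=O(|S||A|k)$, which gives Theorem 2.

## 5 Lower Bounds

On trees, Theorem 4 lets Principal choose which criterion to meet exactly. One additional state takes away both options.

**Theorem 5.** *Consider acyclic instances with at most two actions per state whose layout becomes a forest when $s_0$ is deleted. Unless P = NP:*

*(a) No algorithm polynomial in $N$ and $1/\alpha$ guarantees $U(b)\ge V^P_\star$ with $\|b\|\le(1+\alpha)B$.*

*(b) No algorithm polynomial in $N$ and $1/\varepsilon$ guarantees $U(b)\ge(1-\varepsilon)V^P_\star$ with $\|b\|\le B$.*

These layouts have treewidth at most two, so $w$ is bounded by (1).

Call an algorithm a *bi-criteria scheme* if it meets the budget and utility bounds of Theorem 3 in time polynomial in $N$, $H$, $1/\alpha$ and $1/\varepsilon$.

**Theorem 6.** *Assume P ≠ NP.*

*(a) Fix a minor-closed graph class $\mathcal G$ and a bound of at least two on the number of actions per state. Instances with layout in $\mathcal G$ admit a bi-criteria scheme if and only if $\mathcal G$ has bounded treewidth.*

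*(b) Without a bound on the number of actions, layouts of treewidth two admit no bi-criteria scheme.*

*(c) Under the Exponential Time Hypothesis (ETH), the guarantee of Theorem 3 cannot be met in time $f(w)(NH/(\alpha\varepsilon))^{o(w)}$ for any computable $f$.*

Part (b) explains why Theorem 3 measures the treewidth of $\Gamma$ rather than that of the layout.

## 6 Discussion

For a bounded number of actions, our results distinguish three cases. On trees, either the budget or the utility can be exact. At bounded treewidth, both must be relaxed, by arbitrarily small amounts. On any minor-closed class of unbounded treewidth, there is no fully polynomial scheme unless P = NP.

Two questions remain. We do not know whether the factor $H$ in Theorem 4(a) can be removed. Also, Theorem 6(a) leaves open a polynomial algorithm for planar layouts when $\alpha$ and $\varepsilon$ are fixed.

## References

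[1] S. Arnborg, D. Corneil, A. Proskurowski. Complexity of finding embeddings in a k-tree. *SIAM J. Algebraic Discrete Methods*, 1987.

[2] A. Backurs, P. Indyk, L. Schmidt. Better approximations for tree sparsity in nearly-linear time. *SODA*, 2017.

[3] O. Ben-Porat, Y. Mansour, M. Moshkovitz, B. Taitler. Principal-agent reward shaping in MDPs. *AAAI*, 2024. arXiv:2401.00298.

[4] T. Belova, Y. Dementiev, A. Ignatiev, D. Sagunov. Structural approach to guiding a present-biased agent. arXiv:2601.07763.

[5] J. Cardinal, E. Demaine, S. Fiorini, G. Joret, I. Newman, O. Weimann. The Stackelberg minimum spanning tree game on planar and bounded-treewidth graphs. arXiv:0909.3221.

[6] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[7] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] R. Hassin. Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.*, 1992.

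[9] O. Ibarra, C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.

[10] M. Khonji. A fully polynomial time approximation scheme for constrained MDPs and stochastic shortest path under local transitions. arXiv:2204.04780.

[11] M. Lampis. Parameterized approximation schemes using graph widths. arXiv:1311.2466.

[12] D. Mauá, C. de Campos, M. Zaffalon. The complexity of approximately solving influence diagrams. arXiv:1210.4890.

[13] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183.

[14] M. Mucha, K. Węgrzycki, M. Włodarczyk. A subquadratic approximation scheme for partition. arXiv:1804.02269.

[15] D. Bertsekas, J. Tsitsiklis. An analysis of stochastic shortest path problems. *Math. Oper. Res.*, 1991.

[16] N. Robertson, P. Seymour. Graph minors V: Excluding a planar graph. *J. Combin. Theory B*, 1986.

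[17] S. Wu, H. Ma, J. Fu, S. Han. Robust reward design for Markov decision processes. arXiv:2406.05086.

[18] H. Zhang, D. Parkes. Value-based policy teaching with active indirect elicitation. *AAAI*, 2008.

[19] H. Zhang, D. Parkes, Y. Chen. Policy teaching through reward function learning. *EC*, 2009.

## Appendix A. Proofs Omitted From Section 3

**Proof of Theorem 3.** The guarantees follow from Lemmas 1 and 2, which are proved below. It remains to implement the algorithm.

A decomposition of width $w$ can be found in time $N^{O(w)}$ [1]. We make it nice, with empty root and leaf bags and with each edge introduced exactly once [6, Chapter 7].

Give each state $s$ a label $(\pi(s),x(s),y(s))$. Give each pair $(s,a)$ its own copy of the label of $s$, together with two counters. The edges of $\Gamma$ act as follows.

- The edge from $(s,a)$ to $s$ requires their labels to agree. It costs $x(s)+c(s,a)$ if $a=\pi(s)$, and zero otherwise.
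- The edge from $(s,a)$ to a successor $s'$ adds the $s'$ term of (C1) to the first counter. If $a=\pi(s)$ and $y(s)>0$, it adds the $s'$ term of (C2) to the second counter. It costs $-P(s,a,s')x(s')$ if $a=\pi(s)$, and zero otherwise.

If $s$ is its own successor, one edge plays both roles. Each of these operations depends only on the labels of the two endpoints.

The final check at $(s,a)$ is (C1), together with (C2) if $a=\pi(s)$ and $y(s)>0$. The final check at $s_0$ is $y(s_0)=y_0$. Consistent labelings that pass all checks are exactly the certificates with $y(s_0)=y_0$, and their total edge cost is $\|b\|$.

Cap the counters at $|X|+n+n/\delta$. This changes no check: the first counter never exceeds $|X|+n$, and (C2) holds once the second counter reaches $n/\delta$.

The table of a decomposition node is indexed by the labels and counters of its bag. It stores the least cost of the edges introduced in its subtree. The minimum is over labelings that are consistent on those edges, produce the given counters, and pass the checks at all forgotten vertices. The transitions are:

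- Introducing a vertex gives it any label and zero counters.
- Introducing an edge applies the rules above.
- Forgetting a vertex applies its check and minimizes over its label and counters. All its edges have been introduced by then.
- A join combines entries with equal labels, adding their costs and their counters up to the cap.

The sizes of $X$ and $Y$, the cap, and the bit lengths of all numbers are polynomial in $NH/(\alpha\varepsilon)$. Hence all tables can be computed in time $(NH/(\alpha\varepsilon))^{O(w)}$. Backtracking recovers the certificate. ∎

**Proof of Lemma 1.** By (C1), $P_{sa}x-c(s,a)<x(s)$ for every pair. Hence $b\ge0$, and $x$ solves (2) with $\pi(s)$ as the only maximizer. By uniqueness, $\Delta=x$.

By (C2), $y(s)\le R^P(s,\pi(s))+P_{s\pi(s)}y$ when $y(s)>0$. The same inequality is trivial when $y(s)=0$. Therefore $y(s_0)$ is at most Principal's utility under $\pi$, which is $U(b)$. ∎

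**Proof of Lemma 2.** Let $b^\star$ be an optimal bonus, with rent $\Delta$. Let $\pi$ be a policy that is tight at every state and gives Principal $V^P_\star$.

*The map $x$.* Let $\tau(s)$ be the maximal expected number of steps from $s$. Then $1\le\tau\le H$, and $P_{sa}\tau\le\tau(s)-1$ for all $a$. Put $\bar x=\Delta+(n+1)u\tau$, and let $x$ be $\bar x$ rounded down to a multiple of $u$. Then
$$\Delta\le x\le\Delta+\alpha B/n,\tag{4}$$
so $x$ takes values in $X$. Since $b^\star\ge0$, equation (2) gives $P_{sa}\Delta\le\Delta(s)+c(s,a)$. The left side of (C1) is therefore at most
$$P_{sa}\bar x+nu\le\Delta(s)+c(s,a)+(n+1)u(\tau(s)-1)+nu=\bar x(s)-u+c(s,a).$$
As $\bar x(s)-u<x(s)$, condition (C1) holds.

By (4) and the tightness of $\pi(s)$,
$$b(s,\pi(s))\le\Delta(s)+c(s,\pi(s))-P_{s\pi(s)}\Delta+\frac{\alpha B}n=b^\star(s,\pi(s))+\frac{\alpha B}n.$$
Summing over states gives $\|b\|\le(1+\alpha)B$.

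*The map $y$.* Let $r$ be Principal's reward vector under $\pi$, let $Q$ be the transition matrix of $\pi$, and let $v=r+Qv$ be her value. Define $W$ by $W=\theta(r+QW)$. Then $0\le W\le v\le H$.

If $W(s)>0$, some path of at most $n$ states leads from $s$ to a positive reward, so $W(s)\ge(\theta\mu)^n$. Rounding $W$ down into $Y$ thus gives a map $y$ with $W/(1+\delta)\le y\le W$. It satisfies
$$r+Qy\ge\frac{r+QW}{1+\delta}=(1+\delta)W\ge(1+\delta)y.$$
The floors in (C2) lose at most $\delta y(s)$ in total, so (C2) holds.

Finally, since $1-\theta\le2\delta$,
$$v-W=Q(v-W)+(1-\theta)(r+QW)\le Q(v-W)+2\delta v.$$
Hence $v(s_0)-W(s_0)\le2\delta\sum_sd(s)v(s)$, where $d(s)$ is the expected number of visits to $s$.

Let $p(s)$ be the probability of reaching $s$. Then $d(s)\le Hp(s)$. Also $p(s)v(s)\le v(s_0)$, because rewards are nonnegative. So the sum is at most $nHV^P_\star$, and
$$y(s_0)\ge(1-\delta)(1-2\delta nH)V^P_\star\ge(1-\varepsilon)V^P_\star.\qquad∎$$

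## Appendix B. Proofs Omitted From Section 4

**Proof of Theorem 4.** *The output realizes the selected entry.* The bonus $\|b\|$ is at most the cost of the selected entry, which counts every pair of $F$ at least once. Since $0\le b\le c$ and every state has an action of gap zero, $\Delta=0$ solves (2). Thus all actions in $F$ are tight.

Each entry of $L(s)$ met during backtracking is built from an action $a$ with $(s,a)\in F$ and from one entry of each successor's list. By induction in reverse topological order, its value is at most Principal's best value from $s$ using tight actions. This holds even if several entries of one list are met. So $U(b)$ is at least the value of the selected entry.

*A good entry survives.* Say that $(z',v')$ *$\rho$-approximates* $(z,v)$ if

- $z'\le\rho z$ and $v'\ge v$, in mode (a);
- $z'\le z$ and $v'\ge v/\rho$, in mode (b).

Scaling values preserves the factor $\rho$. Adding two entries gives the larger of their factors. The operation $\mathrm{Trim}_\kappa$ multiplies the factor by at most $1+\kappa$, provided the entry is within the cost limit.

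Let $\pi$ attain $V^P_{\rm tree}$; if there is no such policy, there is nothing to prove. Start from the merge tree of $(s_0,\pi(s_0))$. Recursively replace the leaf of each successor $s'$ by the merge tree of $(s',\pi(s'))$. Since $\pi$ is tree-shaped, the resulting binary tree has exactly one leaf for each reached state.

Each node $\nu$ of this tree has an *ideal entry*, obtained by following $\pi$ without trimming. Let $\ell_\nu$ be its number of leaves, and let $f_\nu$ be the largest number of fine trims on a path from a leaf to $\nu$. We claim that the list at $\nu$ contains an entry approximating the ideal one within
$$\rho_\nu=(1+\phi)^{f_\nu}(1+\psi)^{\log_2\ell_\nu}.$$

Since $f_\nu\le H\lambda$ and $\ell_\nu\le n$, we have $\rho_\nu\le e^{\beta/4}$. By Lemma 3, ideal costs are at most $(1+\alpha/4)B$ in mode (a) and at most $B$ in mode (b). As $e^{\alpha/4}(1+\alpha/4)\le1+\alpha$, such approximations are always within the cost limit.

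The claim now follows by induction. At a merge, use the alternative that trims coarsely the child with fewer leaves. That child has at most $\ell_\nu/2$ leaves, which pays for the additional factor $1+\psi$.

At the root, we get an entry of value at least $V^P_{\rm tree}$ in mode (a). In mode (b), its value is at least $e^{-\varepsilon/4}V^P_{\rm tree}\ge(1-\varepsilon)V^P_{\rm tree}$.

*Runtime.* In mode (a), positive costs in a trimmed list lie in $[\alpha B/(4n),2B]$. So $\mathrm{Trim}_\kappa$ leaves $O(\log(2n/\alpha)/\kappa)$ entries. In mode (b), positive values lie in $[\mu^H,H]$, so it leaves $O(H\log(2/\mu)/\kappa)$ entries.

There are at most $M$ merges. Up to logarithms, each costs the product of the fine and coarse list sizes, which gives the stated bounds. Backtracking visits each stored entry at most once. ∎

**Proof of Lemma 3.** Let $b$ implement $\pi$, with $\|b\|\le B$. At every reached state, (2) gives
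$$b(s,\pi(s))=c(s,\pi(s))+\Delta(s)-P_{s\pi(s)}\Delta.$$
Sum over the reached states. Each $\Delta(s')$ is added once. It is subtracted at most once, with a coefficient of at most one. Since $\Delta\ge0$, the gaps sum to at most $\|b\|$. ∎

## Appendix C. Proofs Omitted From Section 5

All instances below are acyclic, and we specify their gaps directly. Unspecified gaps and rewards of Principal are zero.

This is legitimate for any $c\ge0$ that vanishes on some action of each state. Let $g(s)$ be the largest number of states on a path from $s$, and put $\kappa=1/(H(1+\max c))$. Define
$$R^A(s,a)=\frac{g(s)-P_{sa}g}{H}-\kappa c(s,a)\in[0,1].$$
Then $V^A=g/H$ solves Agent's Bellman equation, and the gaps are $\kappa c$. By (2), scaling gaps, bonuses and budget by $\kappa$ does not change which actions are tight.

### C.1 Neither Criterion Can Be Exact

We reduce from Subset Sum with a prescribed cardinality. The input consists of positive integers $z_1\ge\dots\ge z_\ell$ with sum $Z$, and positive integers $T\le Z$ and $m\le\ell$. A *solution* is a set of $m$ indices whose numbers sum to $T$. A polynomial algorithm for this problem would solve Subset Sum [7], by trying every $m$.

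Set $\Lambda_0=0$ and
$$\eta=\frac1{12Z^4},\qquad\Lambda_j=\frac1{2z_j}+\eta\Big(T-\frac{z_j}2\Big),\qquad q_j=\frac{\eta z_j}{\Lambda_j},\qquad\Theta=\frac m2+\frac{\eta T^2}2.$$
Then $\frac1{3Z}\le\Lambda_1\le\dots\le\Lambda_\ell<1$ and $\eta z_j\le q_j<1$.

For a set $J$ of indices, consider the following process. A token starts at position $j$ with probability $\Lambda_j-\Lambda_{j-1}$ and walks through $j,j+1,\dots,\ell$. At each position $i\in J$, it collects $z_i$ and then disappears with probability $q_i$. Let $\Phi(J)$ be the expected amount collected.

**Lemma 4.** *A set $J$ with $|J|\le m$ satisfies $\Phi(J)\ge\Theta$ if and only if it is a solution.*

**Proof of Theorem 5.** *(a)* The state $s_0$ has one action, which moves to $s_j$ with probability $\Lambda_j-\Lambda_{j-1}$. Each $s_j$ has two actions:

- *Pass* moves to $s_{j+1}$.
- *Take* has gap $1$, gives Principal $\eta z_j$, and moves to $s_{j+1}$ with probability $1-q_j$.

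Moving to $s_{\ell+1}$ means ending the process. Let $B=m$ and $\alpha=1/(2m)$.

If $J$ is a solution, pay $1$ for taking at each $j\in J$. Then $\Delta=0$ and these actions are tight, so $V^P_\star\ge\eta\Phi(J)\ge\eta\Theta$.

Conversely, since $\Delta\ge0$, taking scores at least as much as passing only if it carries a bonus of at least $1$. Hence $\|b\|\le m+\frac12$ implies $U(b)=\eta\Phi(J)$ for some $J$ with $|J|\le m$. By Lemma 4, the algorithm's output has utility at least $\eta\Theta$ exactly when a solution exists.

*(b)* Keep the states $s_j$ and their pass actions. For each $j$, add a hub $h_j$ and a test $e_j$ with demand $1$ for $h_j$. Taking at $s_j$ now has gap $q_j-\eta z_j$ and gives Principal nothing. It moves to $h_j$ with probability $q_j$, and otherwise to $s_{j+1}$.

The state $s_0$ now has two actions. *Quit* ends the process. *Enter* has gap $\eta\Theta/2$. It moves to each $e_j$ with probability $1/(2\ell)$, and to $s_j$ with probability $(\Lambda_j-\Lambda_{j-1})/2$. Deleting $s_0$ leaves a tree. Let $B=m$ and $\varepsilon=1/(2m)$.

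Suppose $J$ is a solution, and place $1$ on $h_j$ for each $j\in J$. Taking at $j\in J$ then earns Agent an expected bonus of $q_j$ against a gap of $q_j-\eta z_j$, a net gain of $\eta z_j$. So the score of entering is at least $\frac\eta2(\Phi(J)-\Theta)\ge0$, and entering is tight. Accepting is tight at $e_j$ for $j\in J$. Thus $V^P_\star\ge m/(2\ell)$, and the algorithm's output has utility above $(m-1)/(2\ell)$.

Conversely, suppose $\|b\|\le m$ and $U(b)>(m-1)/(2\ell)$. Then Agent enters and accepts on a set $J$ of at least $m$ indices. By (3), $|J|=m$, we have $b(e_j,\text{accept})+b(h_j)=1$ for $j\in J$, and there is no other bonus. In particular, all tests have zero rent.

Passing is tight at $s_j$ for $j\notin J$, and taking at $j\in J$ has net gain at most $\eta z_j$. The score of entering is therefore at most
$$\frac\eta2\Big(\max_{J'\subseteq J}\Phi(J')-\Theta\Big).$$
This score is nonnegative because entering is tight. By Lemma 4, a solution exists. ∎

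**Proof of Lemma 4.** The probability $p_j$ that the token visits $j$ satisfies
$$p_j=\Lambda_j-\sum_{i\in J,\,i<j}q_ip_i=\Lambda_j-\eta\sum_{i\in J,\,i<j}z_i\frac{p_i}{\Lambda_i}.$$
Thus $0\le\Lambda_j-p_j\le\eta Z$, and so $0\le1-p_j/\Lambda_j\le3\eta Z^2$.

Write $\sigma=\sum_{j\in J}z_j$. With all indices ranging over $J$,
$$\Phi(J)=\sum_jz_jp_j=\sum_jz_j\Lambda_j-\eta\sum_{i<j}z_iz_j+E=\frac{|J|}2+\frac{\eta T^2}2-\frac\eta2(\sigma-T)^2+E,$$
where
$$0\le E=\eta\sum_{i<j}z_iz_j\Big(1-\frac{p_i}{\Lambda_i}\Big)\le\frac32\eta^2Z^4=\frac\eta8.$$
A solution therefore has $\Phi(J)\ge\Theta$. Any other set with $|J|\le m$ has $\Phi(J)\le\Theta-\eta/2+\eta/8<\Theta$. ∎

### C.2 The Structural Assumption and the Exponent Are Tight

**Proof of Theorem 6(a).** Sufficiency follows from (1) and Theorem 3. A minor-closed class of unbounded treewidth contains all planar graphs [16]. It therefore suffices to rule out a scheme for planar layouts. We reduce from Vertex Cover on a connected plane graph $G=(V,E)$ with target size $m\ge1$, which is NP-hard [7].

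Subdivide each edge $e$ by a vertex, also called $e$. Put a vertex in each face and join it to the edge vertices on the boundary of that face. The result is planar. The face and edge vertices induce a connected subgraph, because the dual of $G$ is connected.

Take a spanning tree of this subgraph and call its root $s_0$. Delete all subtrees that contain no edge vertex. Let $n_p$ be the number of edge vertices in the subtree of $p$. The states are the remaining tree vertices and the vertices of $G$, with the following actions.

- Every action at a tree vertex $p$ moves to each child $p'$ with probability $n_{p'}/n_p$.
- A face vertex has one action.
- An edge vertex $e$ has one action per endpoint, which sends the remaining probability $1/n_e$ to that endpoint.
- Each $v\in V$ has two actions, both ending the process. One of them has gap $1$ and gives Principal reward $1$.

Under every policy, each edge sends probability exactly $1/|E|$ to its chosen endpoint. Let $B=m$, $\alpha=1/(2m)$ and $\varepsilon=1/(2|E|)$.

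Paying the gaps on a cover of size at most $m$ gives $\Delta=0$ and utility $1$. Conversely, utility above $1-1/|E|$ requires every edge to have an endpoint with bonus at least $1$. With $\|b\|\le m+\frac12$, these endpoints form a cover of size at most $m$. ∎

**Proof of Theorem 6(b).** We reduce from Independent Set [7], with vertices $1,\dots,\ell$ and target size $m\ge1$. Gadget $i$ consists of a hub $h_i$ and two tests with demand $1$ for $h_i$.

At $s_0$, the action *enter* moves to a uniformly random test. For each edge $ij$, another action at $s_0$ has gap $\frac12$ and moves to $h_i$ or $h_j$ with equal probability. Deleting $s_0$ leaves a forest. Let $B=m$, $\alpha=1/(8m)$ and $\varepsilon=1/(4m)$.

Given an independent set of size $m$, place $1$ on each of its hubs. Entering has score zero and no edge action has a positive score, so $V^P_\star\ge m/\ell$.

Conversely, suppose $\|b\|\le m+\frac18$ and $U(b)\ge(1-\varepsilon)m/\ell$. Then Agent enters and accepts at least $2m$ tests. By (3), a gadget with an accepted test holds a bonus of at least $1$. So there is a set $J$ of exactly $m$ such gadgets, and both tests are accepted in each. Each of these gadgets holds at most $\frac98$, and at most $\frac18$ lies outside them.

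Adding (3) for the two tests of a gadget $i\in J$ shows that it holds at least $2-b(h_i)$. Hence $b(h_i)\ge\frac78$. Every test has rent at most $\frac18$, so entering has score at most $\frac14$. An edge inside $J$ would give an action of score at least $\frac38$, contradicting the tightness of entering. Thus $J$ is independent. ∎

**Proof of Theorem 6(c).** In Multicolored Clique, a graph has $m$ vertex classes, each identified with $\{1,\dots,r\}$, and we seek a clique with one vertex in each class. Under ETH, this problem has no algorithm with runtime $f(m)r^{o(m)}$ [6, Chapter 14]. We may assume that every two classes are joined by some edge. Put $\eta=1/(8rm^2)$.

Create hubs $h_i$ and $\bar h_i$ for each class $i$. For each edge between vertex $v$ of class $i$ and vertex $v'$ of class $j\ne i$, create four tests. They have demands $v$, $r-v$, $v'$, $r-v'$ for $h_i$, $\bar h_i$, $h_j$, $\bar h_j$, respectively.

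The state $s_0$ moves uniformly to one of $\binom m2$ *selector* states, one for each pair of classes. A selector has one action for each edge between its two classes. This action moves to each of that edge's four tests with probability $\eta$.

Deleting the hubs from $\Gamma$ leaves a forest, so $w\le2m+1$. Let $H=4$, $B=mr+\frac14$, $\alpha=1/(2B)$ and $\varepsilon=1/(4m^2)$.

Suppose $(v_1,\dots,v_m)$ is a clique. Set $b(h_i)=v_i$ and $b(\bar h_i)=r-v_i$. Accepting is then tight at all tests of the clique's edges. Every test has rent at most $r$, so a bonus of at most $4\eta r$ at each selector makes the clique's edge tight. These bonuses total at most $\frac14$. Hence $V^P_\star\ge4\eta$.

Conversely, suppose $\|b\|\le(1+\alpha)B=mr+\frac34$ and $U(b)\ge(1-\varepsilon)4\eta$. Since $\varepsilon<1/\big(4\binom m2\big)$, all tests of all selected edges are accepted.

For each hub, apply (3) to its selected test of largest demand. These inequalities involve disjoint bonuses. The two hubs of class $i$ contribute $r+\max_i-\min_i$, where $\max_i$ and $\min_i$ are the largest and smallest endpoints in class $i$ of the selected edges. So
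$$mr+\sum_i({\max}_i-{\min}_i)\le mr+\tfrac34.$$
By integrality, the selected edges agree on one vertex in every class, and these vertices form a clique.

The quantities $N$, $H$, $1/\alpha$ and $1/\varepsilon$ are polynomial in $mr$, and $w=O(m)$. The stated runtime would therefore contradict ETH. ∎
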